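\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{algo}{Algorithm}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}

\title{The Query Complexity of Relaxed Top-$k$\\ Personalized PageRank Baskets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many links one has to read in order to find the $k$ nodes
with the largest Personalized PageRank, when $l$ erroneous nodes, a relative
tolerance $\eps$ and a failure probability $\eta$ are allowed. For graphs with
out-degrees at most $\Delta$ we give upper and lower bounds that match, up to
absolute constants, jointly in $k$, $l$, $\eps$, $\eta$, $\Delta$ and the
damping factor $c$. The answer involves neither the size of the graph nor the
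$k$-th largest value. For fixed $\eps,\eta,\Delta,c$ it is
$\Theta(k\ln^\gamma(k/(l+1)))$, where $\gamma=\ln\Delta/\ln(\Delta/c)$, whereas
random walks from the seed may need exponentially many steps. For small $\eps$,
allowing errors lowers the exponent of $1/\eps$. Without a degree bound, and for
fixed $c$, we obtain matching bounds for classes of graphs described by a profile
of degrees and Personalized PageRank values. One Monte Carlo method attains all the
bounds, and we give a stopping rule for it that is valid on every graph.
\end{abstract}

\section{Introduction}

Personalized PageRank \cite{H02} is the distribution of the end point of a random
walk that starts at a seed node and continues at each step with probability $c$.
It is used in Web search \cite{H02}, local graph partitioning \cite{ACL06} and
recommendation \cite{WTF}. Usually only the nodes with the $k$ largest values
$\pi_1\ge\dots\ge\pi_k$ are wanted. Avrachenkov, Litvak, Nemirovsky, Smirnova and
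Sokol \cite{ALNSS} proposed to look for this set, the top-$k$ basket, using only
forward links and accepting $l$ wrong elements. They observed that a few errors
save a large part of the work, and that seeds with many neighbours are harder than
others. They also bounded the number of runs that suffices for their Monte Carlo
methods. We ask how many operations the problem itself requires, and how much the
errors can save. Our answer rests on two observations.

\medskip\noindent{\bf Observation 1:}
A link that leaves the top-$k$ basket cannot carry much probability, since
otherwise its destination would be in the basket. Hence the out-degrees of the
$k$ top nodes control the whole tail of the distribution, measured in units of
$\pi_k$, however small $\pi_k$ is.

\medskip\noindent{\bf Observation 2:}
Once the heavily used links are treated deterministically, the remaining sampling
noise is a limited resource that the nodes have to share. It may be enough to
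misplace one node and far too little to misplace $l+1$ nodes.

\medskip
The Monte Carlo methods of \cite{FRCS05,ALNSS,BCG10} use on the order of $1/\pi_k$
walks. FORA \cite{FORA} precedes the walks by the push operations of \cite{ACL06}.
On a graph $(V,E)$ it answers a top-$k$ query with relative error $\eps$ in time
$O(\min\{\eps^{-1}\sqrt{|E|\log|V|/\pi_k},\ \eps^{-2}\log|V|/\pi_k\})$.
TopPPR \cite{TopPPR} adds backward search and allows a fraction of errors, at a
cost polynomial in $|V|$. Lower bounds are known for ranking given nodes by global
PageRank \cite{BPP} and for estimating the whole Personalized PageRank vector
\cite{JLLX}, but they do not involve $k$ or $l$. Weare and Webber \cite{WW} showed
that random sparsification beats the Monte Carlo rate in Euclidean norm when
out-degrees are bounded. Their rate corresponds to the exponent
$2\gamma/(2-\gamma)$ below.

The closest work is that of Bertram, Jensen, Thorup, Wang and Yan \cite{BJTWY}.
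They estimate the value of one given target within a constant factor, and their
algorithm is instance-optimal up to polylogarithmic factors. Our method is a
variant of its forward half. The rule of pushing when this is cheaper than
sampling, the freezing of nodes, and the sum that we call the profile all appear
there. Our contribution is the complexity of the top-$k$ problem: the tail bound
behind Observation~1, the sharp dependence on $l$, $\eps$ and the failure
probability $\eta$, and lower bounds that match without logarithmic loss.

Here is the result for out-degrees at most $\Delta$. Put
$$
\gamma=\frac{\ln\Delta}{\ln(\Delta/c)},\qquad
K=\frac{k\Delta}{(1-c)(l+1)},\qquad h=1+\frac{\ln(1/\eta)}{l+1}.
$$
Let $c\ge0.1$, let $\eps$ and $(l+1)/k$ be below an absolute constant, and let
$e^{-k/2}\le\eta\le1/4$. Then the optimal expected number of links read is, up to
absolute constant factors,
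$$
\frac{k\Delta}{(1-c)^2}\,
\min\left\{\frac{h+\ln^+(K\eps^{2-2\gamma})}{\eps^2},\
\Big(\frac{hK}{\eps^2}\Big)^{1/(2-\gamma)}\right\}^{\gamma},
$$
where $\ln^+x=\max(0,\ln x)$. This is Theorem~\ref{th:degree}, which also covers
smaller $\eta$. Theorem~\ref{th:profile} gives the corresponding answer for graphs
with arbitrary degrees. These are worst-case bounds over classes of graphs. For
fixed $c$, the running time of our method exceeds its query bound by one
logarithmic factor. We have not tried to optimize the constants.

\section{Monte Carlo method with a crawl}

Consider a finite directed graph with out-degrees $d_v\ge1$, the transition matrix
$P$ of its simple random walk, and a seed $s$. Throughout, $0.1\le c<1$ and
$\alpha=1-c$. (Another positive lower bound on $c$ would only change constants.)
Put
$$
\Pi=\alpha[I-cP]^{-1},\qquad \pi=\one_s^T\Pi,\qquad z_v=\pi_v/\alpha .
$$
For a walk that terminates at each step with probability $\alpha$, $\Pi_{vj}$ is
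the probability to end at $j$ when starting from $v$, and $z_v$ is the expected
number of visits to $v$ when starting from $s$. In the analysis the nodes are
numbered so that $\pi_1\ge\pi_2\ge\cdots$, and we assume $\pi_k>0$.

An algorithm initially knows only $s$ and $d_s$. A \emph{query} reads one chosen
out-link of a node already discovered, and returns its destination together with
the out-degree of the destination. Let $0\le l<k$, $0<\eps\le1$ and
$0<\eta\le1/4$.

\begin{definition}
An \emph{$(l,\eps)$-basket} is a set of at most $k$ nodes, at least $k-l$ of which
satisfy $\pi_v\ge(1-\eps)\pi_k$.
\end{definition}

If $\pi_{k+1}<(1-\eps)\pi_k$, this is the relaxation-$l$ top-$k$ basket of
\cite{ALNSS}. Our upper bounds do not need such a gap, and our lower bounds hold
even when it is promised.

\begin{definition}
For a class $\cG$ of graphs with seeds, $Q(\cG)$ is the infimum of the numbers $Q$
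for which some randomized algorithm, on every member of $\cG$, makes at most $Q$
queries in expectation and returns an $(l,\eps)$-basket with probability at least
$1-\eta$.
\end{definition}

The following method first crawls the links that the walks would use most. It then
runs the End Point method of \cite{ALNSS} from where the crawl has ended.

\begin{algo}[MC Crawl]\label{alg}
Given a positive integer $N$ and $\eps$, put
$T=\lceil\frac2\alpha\ln\frac{4N^2}{\alpha^2\eps}\rceil$. Start with $p=0$,
residual $r=\one_s^T$, and all nodes \emph{unread}. Repeat the following round,
where $\rho=\sum_vr_v$.
\begin{enumerate}
\item If $\rho=0$, end the crawl. Find the unread nodes with $r_v\ge d_v\rho/N$.
If reading their links would bring the number of links read above $N/\alpha$, end
the crawl. Otherwise read these links and declare these nodes \emph{open}.
\item If the open nodes hold residual less than $\rho/2$, end the crawl.
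\item Push all open nodes simultaneously: remove the residual $r_v$, add
$\alpha r_v$ to $p_v$, and send residual $cr_v/d_v$ along each link of $v$.
\item Nodes that have been pushed $T$ times cease to be open and become
\emph{frozen}. Discard the residual at all frozen nodes.
\end{enumerate}
After the crawl put $\tau=\rho/N$. Simulate $N$ independent walks with initial
distribution $r/\rho$ (none if $\rho=0$), and let $X_v$ count those that end at
$v$. Set $\hat\pi_v=p_v+\tau X_v$. Return the $k$ nodes with the largest positive
estimates, or all such nodes if there are fewer.
\end{algo}

The crawl is deterministic, and the expected number of queries is at most
$2N/\alpha$. Every link read in the crawl takes part in at most $T$ pushes. If the
discovered unread nodes are kept in a Fibonacci heap ordered by $r_v/d_v$, the
expected number of arithmetic and dictionary operations is $O(NT/\alpha)$.

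\bigskip\noindent{\bf Illustrating example:}
Take $c=0.2$, one of the values used for name disambiguation in \cite{ALNSS}, and
pages with at most five links. On a deep complete five-ary tree $\pi_j$ is of
order $j^{-2}$, so on the order of $k^2$ walks from the seed are needed just to
see most of the top-$k$ nodes. On a long directed path $\pi_j=0.8\cdot0.2^{j-1}$,
and exponentially many walks are needed. We shall see that, for fixed $\eps$ and
$\eta$, the complexity on all graphs with at most five links per page is
$\Theta(k\sqrt{\ln k})$ without errors and $\Theta(k)$ with $20\%$ of errors.

\section{Profile based evaluation of the crawl}

We first check that discarding residual causes only a small relative bias.

\begin{lemma}\label{lem:bias}
At all times $r_v\le z_v$. Moreover,
$(1-\eps/4)\pi_j\le E\hat\pi_j\le\pi_j$ for every node $j$.
\end{lemma}

\begin{proof}
Let $a_v$ be the total residual discarded at $v$. Since $\Pi=\alpha I+cP\Pi$,
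every step preserves the identity $\pi=p+r\Pi+a\Pi$. All terms are nonnegative
and $\Pi_{vv}\ge\alpha$, so $r_v\le z_v$. Also $E\hat\pi=p+r\Pi=\pi-a\Pi$.

Suppose that $v$ is opened when the total residual is $\rho_0$. Then
$\pi_v\ge\alpha\rho_0/N$. Each execution of step 3 multiplies the total residual
by at most $1-\alpha/2$, and nothing is discarded at $v$ before $T$ such steps.
Hence $a_v\le e^{-\alpha T/2}\rho_0\le e^{-\alpha T/2}N\pi_v/\alpha$. A walk from
$s$ visits $v$ with probability at least $\pi_v$, so the strong Markov property
gives $\pi_v\Pi_{vj}\le\pi_j$. At most $N/\alpha$ nodes are opened. Therefore
$(a\Pi)_j\le e^{-\alpha T/2}(N/\alpha)^2\pi_j\le\eps\pi_j/4$.
\end{proof}

The accuracy of the walks depends on $\tau$, the weight of one walk. The crawl can
end with a large $\tau$ in only two ways.

\begin{lemma}\label{lem:end}
If $\tau\ge\tau_0>0$, then at the end of the crawl
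\begin{equation}\label{eq:end}
\sum_v\min\Big(d_v,\frac{z_v}{\tau_0}\Big)>\frac N\alpha
\qquad\text{or}\qquad
\sum_{v\ \mathrm{unread}}\min\Big(d_v,\frac{r_v}{\tau_0}\Big)>\frac N2 .
\end{equation}
\end{lemma}

\begin{proof}
As $\rho$ never increases, every node ever found in step 1 satisfies
$z_v\ge d_v\tau$. If the crawl ends in step 1, the degrees of these nodes sum to
more than $N/\alpha$. If it ends in step 2, then $r_v/\tau<d_v$ for all unread
nodes, and the numbers $r_v/\tau$ of these nodes sum to more than $N/2$.
\end{proof}

\begin{definition}
The \emph{profile} of a graph $G$ with a seed is the function
$$
w_G(L)=\sum_v\min(d_v,\,L\pi_v/\pi_k),\qquad L\ge1 .
$$
An \emph{envelope} is a nondecreasing function $w:[1,\infty)\to[k,\infty)$ such
that $w(L)/L$ is nonincreasing. It \emph{controls the crawl} on $G$ if $N>w(L)$
implies $\tau<\pi_k/L$, for all $N$ and $L\ge1$.
\end{definition}

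Envelopes are continuous, and every profile is an envelope. For $\tau_0=\pi_k/L$
both sums in \eqref{eq:end} are at most $w_G(L)/\alpha$. We conclude that
\begin{equation}\label{eq:control}
\text{if $w_G\le w$, then $(2/\alpha)w$ controls the crawl on $G$.}
\end{equation}

\section{Relaxation and stopping}

We now quantify Observation 2. Put
$$
\ell=l+1,\qquad h=1+\frac{\ln(1/\eta)}{\ell},\qquad
f(y)=\min(1,y)\,(h+\ln^+y).
$$
The function $f$ is increasing and concave with $f(0)=0$, so $f(Ay)\le Af(y)$ for
$A\ge1$.

We use two standard facts. First, if $X$ is binomial with mean $\mu$, then each of
$P\{X\ge\mu+t\}$ and $P\{X\le\mu-t\}$ is at most $(1+t/\mu)^{-t/2}$. This follows
from the Chernoff bounds and $2x/(2+x)\le\ln(1+x)\le x$. Second, multinomial
counts are negatively associated \cite{JP83}. In particular, the probability that
several counts all exceed given thresholds is at most the product of the
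individual probabilities, and the same holds for falling below thresholds.

\begin{lemma}\label{lem:occ}
Let $(X_v)$ be multinomial with $N$ trials and means $\mu_v$. Let $0<\xi\le1$,
$L\ge1$ and $y=2N/(\ell L)$. Call $v$ \emph{deviant} if
$|X_v-\mu_v|>\xi\max(\mu_v,L)$. If
\begin{equation}\label{eq:occ}
y\le\xi\qquad\text{or}\qquad 40f(y)\le\xi^2L,
\end{equation}
then with probability at least $1-\eta$ at most $l$ cells are deviant. In the
first case this holds with certainty.
\end{lemma}

\begin{proof}
We always have $\sum_v|X_v-\mu_v|\le2N=\ell yL$, which settles the case
$y\le\xi$. Let $y>\xi$, and put
$$
t=\xi L,\qquad m=L\min(1,y)\ge t,\qquad I=\frac{t^2}{4m}\ge10(h+\ln^+y).
$$
Call a cell small if $\mu_v\le yL$. We claim that a small cell is deviant in a
given direction with probability at most $(\mu_v/m)e^{-I}$.

The function $\mu^{-1}(1+t/\mu)^{-t/2}$ is nondecreasing as long as
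$t^2\ge2(\mu+t)$. This holds on $(0,m]$, because $t^2\ge40m$. Since
$(1+t/m)^{-t/2}\le e^{-I}$, the claim follows for $\mu_v\le m$. A small cell with
$\mu_v>m$ exists only if $m=L$, and for it the probability is at most
$(1+\xi)^{-\xi\mu_v/2}\le e^{-\xi^2L/4}=e^{-I}$. This proves the claim.

In each direction, the probabilities for the small cells therefore sum to at most
$$
\frac Nme^{-I}=\frac\ell2\max(1,y)e^{-I}\le\frac\ell2e^{-10h}.
$$
Fewer than $\ell/2$ cells are not small. So if $\ell$ cells are deviant, then
$j=\lceil\ell/4\rceil$ small cells are deviant in the same direction. By negative
association this has probability at most
$$
\frac2{j!}\Big(\frac\ell2e^{-10h}\Big)^j\le2\,(2e\cdot e^{-10h})^j
\le2e^{-2h\ell}\le\eta .
$$
\end{proof}

Condition \eqref{eq:occ} suggests the quantity that will turn out to be the
complexity of the problem.

\begin{definition}
For an envelope $w$ put $y(L)=w(L)/(\ell L)$. Let $L_w(\eps)$ be the least
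$L\ge1$ such that
\begin{equation}\label{eq:suff}
y(L)\le\eps\qquad\text{or}\qquad f(y(L))\le\eps^2L,
\end{equation}
and put $N_w(\eps)=w(L_w(\eps))$.
\end{definition}

Since $y(L)$ is nonincreasing, \eqref{eq:suff} holds for all $L\ge L_w(\eps)$.
Since $y(L)\ge1/L$ and $f(y)\ge\min(1,y)$, we have $L_w(\eps)\ge1/\eps$. For
$A\ge1$ we also have
\begin{align}
N_{Aw}(\eps)&\le A\,N_w(\eps/A),\label{eq:scale}\\
N_w(\eps/A)&\le A^2N_w(\eps)\qquad\text{if }k\ge h\ell.\label{eq:slack}
\end{align}
Indeed, if $L$ satisfies \eqref{eq:suff} for $w$ and $\eps/A$, then it does so for
$Aw$ and $\eps$. This gives \eqref{eq:scale}. If $k\ge h\ell$, the first
alternative in \eqref{eq:suff} implies the second, because then
$\eps^2L\ge y^2L=y\,w(L)/\ell\ge hy$. The second alternative is preserved when
$(\eps,L)$ is replaced by $(\eps/A,A^2L)$. This gives \eqref{eq:slack}.

\begin{theorem}\label{th:upper}
Let $w$ control the crawl on $G$, and let $N\ge5N_w(\eps/80)$. With probability at
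least $1-\eta$, all nodes with at most $l$ exceptions satisfy
\begin{equation}\label{eq:acc}
|\hat\pi_v-\pi_v|\le\frac\eps2\max(\pi_v,\pi_k),
\end{equation}
and Algorithm~\ref{alg} returns an $(l,\eps)$-basket.
\end{theorem}

\begin{proof}
If $w<N/5$ everywhere, then $\tau=0$ and \eqref{eq:acc} follows from
Lemma~\ref{lem:bias}. Otherwise choose $L\ge L_w(\eps/80)$ with $w(L)=N/5$. Then
$w(4L)<N$, so $\tau L<\pi_k/4$. We have $2N/(\ell L)=10y(L)$, so \eqref{eq:suff}
for $\eps/80$ implies \eqref{eq:occ} for $\xi=\eps/4$. Note that
$\tau\mu_v\le\pi_v$. By Lemmas~\ref{lem:bias} and~\ref{lem:occ}, with probability
at least $1-\eta$ all but at most $l$ nodes satisfy
\begin{equation}\label{eq:acc2}
|\hat\pi_v-\pi_v|\le\frac\eps2\max(\pi_v,\tau L),
\end{equation}
and this implies \eqref{eq:acc}.

Call a node good if it satisfies \eqref{eq:acc}, and erroneous if
$\pi_v<(1-\eps)\pi_k$. Good top-$k$ nodes have estimates at least
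$(1-\eps/2)\pi_k$, and good erroneous nodes have smaller estimates. If the output
contains all good top-$k$ nodes, we are done. Otherwise it has $k$ elements and
contains no good erroneous node, so at most $l$ of its elements are erroneous.
\end{proof}

The budget can be chosen without any knowledge of the graph. Put
$l'=\lfloor l/2\rfloor$. At stage $i=1,2,\dots$ run Algorithm~\ref{alg} with
$N=2^i$. Let $L_i$ be the least $L\ge1$ that satisfies \eqref{eq:occ} with
$\xi=\eps/4$ and with $l'$ and $\eta/(2i^2)$ in place of $l$ and $\eta$. Stop, and
return the current output, as soon as $k-l'$ estimates exceed $2\tau L_i$.

\begin{theorem}
On every graph, with probability at least $1-\eta$, this rule returns an
$(l,\eps)$-basket and stops no later than the first stage with
$2^i\ge5N_w(\eps/80)$. Here $w$ is any envelope that controls the crawl, and $N_w$
is computed for $l'$ and $\eta/(2i^2)$.
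\end{theorem}

\begin{proof}
With probability at least $1-\eta$, at every stage all but at most $l'$ nodes
satisfy \eqref{eq:acc2} with $L=L_i$. Assume this, and suppose that the rule stops
at stage $i$. If $\tau L_i\le\pi_k$, the output is correct as in the preceding
proof. If $\tau L_i>\pi_k$, every node that satisfies \eqref{eq:acc2} and has an
estimate above $2\tau L_i$ has $\pi_v>\pi_k$. The output contains at least
$k-2l'$ such nodes. Finally, if $2^i\ge5N_w(\eps/80)$, the preceding proof gives
$\tau L_i<\pi_k/4$. At least $k-l'$ top nodes then have estimates at least
$\pi_k/2$, and the rule stops.
\end{proof}

\medskip\noindent{\bf Illustrating example (cont.):}
On the five-ary tree $w_G(L)=O(k\sqrt L)$. For the envelope $k\sqrt L$ we have
$y(L)=k/(\ell\sqrt L)$. Fix $\eta$. For $l=0$, condition \eqref{eq:suff} holds
with $L=O(\eps^{-2}\ln k)$, which gives $O(k\eps^{-1}\sqrt{\ln k})$ queries. For
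$l$ proportional to $k$ it holds already with $L=O(\eps^{-4/3})$, which gives
$O(k\eps^{-2/3})$ queries.

\section{Lower bound based on card guessing}

We show that the budget in Theorem~\ref{th:upper} cannot be improved by any
algorithm. We first analyse a game, and then realize it in a graph.

\subsection{The game}

There are $u=8\ell$ independent decks. Each deck has $b$ cards of each of $n$
colours and $g$ extra cards of one uniformly random \emph{planted} colour, and is
shuffled uniformly. A player adaptively turns cards from the tops of the decks and
then guesses all the planted colours.

\begin{lemma}\label{lem:game}
Suppose that
\begin{equation}\label{eq:game}
n\ge4,\qquad 1\le g\le b,\qquad g^2\le b\,(h+\ln n).
\end{equation}
A player who turns fewer than $10^{-9}unb$ cards in expectation makes at least
$2\ell$ wrong guesses with probability at least $0.47\,\eta^{1/10}$, which
exceeds $\eta$.
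\end{lemma}

\begin{proof}
Put $\beta=10^{-7}$, $q=\lfloor\beta nb\rfloor$ and $\chi=e^{-(h-1)/20}\le1$.
Consider one deck with planted colour $\theta$, and let $x_j$ count the cards of
colour $j$ among its top $q$ cards. Given $\theta$, these counts are
hypergeometric. Their means and variances are at most $2\beta b$, and their means
differ by at most $\beta g$. By Chebyshev's inequality, each count is within
$\sqrt b/100$ of its mean with probability at least $0.998$. By Markov's
inequality, with probability at least $0.994$ this holds for $\theta$ and for at
least half of the other colours.

On this event $x_\theta\le b/2$ and all counts are at most $b$. The posterior
probability of colour $j$ is then proportional to
$\psi(x_j)=\prod_{i=0}^{x_j-1}(1+g/(b-i))$. For at least $(n-1)/2$ colours
$j\ne\theta$ we have
$$
\frac{\psi(x_\theta)}{\psi(x_j)}
\le\exp\Big\{\frac{2g}b\Big(\beta g+\frac{\sqrt b}{50}\Big)\Big\}
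\le e^{(h+\ln n)/20}.
$$
So the posterior odds against $\theta$ are at least
$\frac{n-1}2e^{-(h+\ln n)/20}\ge\chi$, and the posterior probability of $\theta$
is at most $1-\chi/2$. Call the deck \emph{clear} if, given its top $q$ cards,
some colour has posterior probability above $1-\chi/2$. In a clear deck that
colour is the planted one with probability at least $1/2$. Hence a deck is clear
with probability at most $0.012$.

The expected number of decks in which the player turns more than $q$ cards is at
most $u/100$. By Markov's inequality, with probability at least $0.95$ there are
$4\ell$ decks that are not clear and in which at most $q$ cards are turned. After
the game, reveal the top $q$ cards of every deck, and condition on all visible
cards and on the player's coins. This amounts to fixing a prefix of each deck, so
the planted colours remain independent. In each of the $4\ell$ decks the guess is
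wrong with probability at least $\chi/2$. By thinning a binomial variable with
parameters $4\ell$ and $1/2$, at least $2\ell$ guesses are wrong with conditional
probability at least $\chi^{2\ell}/2=\eta^{1/10}/2$. Finally,
$0.47\eta^{1/10}>\eta$ because $\eta\le1/4$.
\end{proof}

\subsection{The graph}

Assume $u\le k/2$ and $\eps<1/3$. Take an integer $D\ge2$, a real $L\ge2$, and
parameters of the game with
\begin{equation}\label{eq:embed}
8\cdot10^4\,\eps L<g\le b\le L/2 .
\end{equation}
Let $B=u(nb+g)$ be the total number of cards. All trees below are directed away
from their roots. A node for which we prescribe no link gets a self-loop.

\medskip\noindent\emph{Head.}
Let $2^t\le k-u<2^{t+1}$. The seed links to the root of a complete binary tree
with $t$ levels. If $k-u>2^t$, it also links to the root of a second binary tree
with $k-u-2^t$ nodes and at most $t$ levels. These $k-u$ nodes form the head. Each
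of the $2^{t-1}\ge k/8$ leaves of the first tree links to $D$ new nodes, called
ports. Let $U$ be the Personalized PageRank of a port. Every node of the head has
value at least $DU/c\ge2U$.

\medskip\noindent\emph{Outlets.}
Each port is the root of a complete binary tree of depth $t'$, where $t'$ is least
with $(c/2)^{t'}\le\alpha/10$. The leaves of these trees are called outlets. Each
outlet is visited with the same probability $\zeta\in(U/200,U/10]$. We claim that
\begin{equation}\label{eq:outlets}
\text{there are at least } \frac{kD}{24\alpha}\text{ outlets.}
\end{equation}
Indeed, $2^{t'}\ge\alpha^{-\gamma_2}$ with $\gamma_2=\ln2/\ln(2/c)$, and
$1-\gamma_2\le\ln(1/c)/\ln2$. With $x=\min(c,\alpha)$ we have
$\ln(1/c)\ln(1/\alpha)\le2x\ln(1/x)\le2/e$. Hence $\alpha^{1-\gamma_2}\ge1/3$ and
$2^{t'}\ge1/(3\alpha)$.

\medskip\noindent\emph{Candidates.}
For each deck and each colour there is a candidate node with a self-loop. Its
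value is the probability of reaching it. Each candidate receives links from
$\lceil1.5U/(c\zeta)\rceil\le3000$ outlets of its own, which have no other links.
They give every candidate the same value, between $1.5U$ and $1.6U$.

\medskip\noindent\emph{Fans.}
Fix a tree, the \emph{splitter}, with $F$ leaves, such that a walk from its root
reaches each leaf with the same probability, and this probability is at least
$1/(20L)$. A fan starts at an outlet. It consists of an initial path, then a copy
of the splitter, and then a separate path of $\lfloor1/\alpha\rfloor$ links from
each leaf. The last links of these paths are called special. Let $\omega$ be the
probability of traversing a given special link. We take the shortest, possibly
empty, initial path for which $\omega\le\zeta/L$. Since
$c^{\lfloor1/\alpha\rfloor}\ge0.1$, we have $\omega\ge\zeta/(200L)$, and so
$$
\frac U{4\cdot10^4L}\le\omega\le\frac U{10L}.
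$$
We use $\lceil B/F\rceil$ fans and allot $nb+g$ special links to each deck. The
cards of the deck are placed on these links uniformly at random, and each link
leads to the candidate shown on its card. Leftover special links lead to new
nodes. By \eqref{eq:outlets}, the construction is possible if
\begin{equation}\label{eq:room}
3000\,un+\lceil B/F\rceil\le\frac{kD}{24\alpha}.
\end{equation}

\begin{lemma}\label{lem:graph}
Assume \eqref{eq:game}, \eqref{eq:embed} and \eqref{eq:room}. Every graph of this
family has $\pi_k\ge1.5U$ and $\pi_{k+1}<(1-\eps)\pi_k$. Every class $\cG$ that
contains the family has $Q(\cG)\ge10^{-9}unb/(2\alpha)$.
\end{lemma}

\begin{proof}
The $u$ planted candidates have a common value in $[1.5U,1.7U]$, since
$(b+g)\omega\le U/10$. The other candidates are lower by $g\omega>2\eps U$. All
remaining nodes outside the head have values at most $U$. Thus the top-$k$ basket
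consists of the head and the planted candidates, and the gap is as stated.

An $(l,\eps)$-basket misses at most $l$ top nodes and contains at most $l$ other
nodes. So in all but at most $2l$ decks it contains the planted candidate and no
other. A player can simulate any algorithm by turning the next card of a deck
whenever a new special link of that deck is read. By exchangeability this
reproduces the random graph. To read a special link the algorithm has to read its
whole path of $\lfloor1/\alpha\rfloor\ge1/(2\alpha)$ links. Now apply
Lemma~\ref{lem:game}.
\end{proof}

\subsection{Choice of parameters}

\begin{lemma}\label{lem:param}
For every $\kappa\in(0,1)$ the following holds for all sufficiently large $C$. Let
$w$ be an envelope, $k\ge C\ell$, $\eps\le1/(2C)$ and $L=L_w(C\eps)$. Then
$L\ge2$, and there are integers $n,b,g$ that satisfy \eqref{eq:game},
\eqref{eq:embed} and
$$
unb\ge4\kappa w(L),\qquad B\le16\kappa w(L),\qquad
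un\le32\kappa\frac{w(L)}L+64\ell .
$$
\end{lemma}

\begin{proof}
We have $L\ge1/(C\eps)\ge2$. Write $y=y(L)$. By the minimality of $L$ and
continuity,
\begin{equation}\label{eq:minimal}
C\eps\le\min(1,y),\qquad (C\eps)^2L\le f(y).
\end{equation}
Put $Y=\kappa yL=\kappa w(L)/\ell\ge\kappa C\ge4$ and $A=8\cdot10^4$, and choose
$$
b=\lfloor\min(L/2,Y/4)\rfloor,\qquad n=\lfloor Y/b\rfloor,\qquad
g=\lfloor A\eps L\rfloor+1 .
$$
Then $b\ge\min(L/4,Y/8)\ge\kappa L\min(1,y)/8$. It follows that $n\ge4$,
$Y/2\le nb\le Y$ and $\kappa y\le n\le4\kappa y+8$. All the assertions follow once
we show $g\le b$ and $g^2\le b(h+\ln n)$. This is clear if $g=1$. Otherwise
$g\le2A\eps L$, and \eqref{eq:minimal} gives
$$
g\le\frac{2A}CL\min(1,y)\le\frac{16A}{\kappa C}\,b,\qquad
g^2\le\frac{4A^2}{C^2}Lf(y)\le\frac{32A^2}{\kappa C^2}\,b\,
\Big(h+\ln\frac n\kappa\Big).
$$
Both inequalities therefore hold when $C$ is large in terms of $\kappa$.
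\end{proof}

Let $\cG(w)$ be the class of all graphs with seeds whose profile is at most $w$.

\begin{theorem}\label{th:profile}
There is a constant $C$, depending only on $c$, such that for every envelope $w$
$$
Q(\cG(w))\le C\,N_w(\eps/C).
$$
If $k\ge C\ell$, $\eps\le1/(2C)$ and $w(L)\ge C(k+\ln L)$ for all $L$, then
$$
Q(\cG(w))\ge N_w(C\eps)/C .
$$
If in addition $\eta\ge e^{-k/2}$, then $Q(\cG(w))=\Theta(N_w(\eps))$.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{th:upper}, \eqref{eq:control} and
\eqref{eq:scale}. The last assertion follows from the two bounds and
\eqref{eq:slack}.

For the lower bound take the parameters of Lemma~\ref{lem:param}, with $\kappa$
fixed below. Let the splitter be a star with $F=\min(\lceil L\rceil,B)$ leaves.
Each leaf is reached with probability $c/F\ge1/(20L)$. Put
$D=2+\lceil10^7\kappa w(L)/(kL)\rceil$. Since
$\lceil B/F\rceil\le1+16\kappa w(L)/L$, condition \eqref{eq:room} holds for
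large $C$.

It remains to bound the profile $w_G(x)$ for $x\ge1$. The implied constants below
depend only on $c$.
\begin{itemize}
\item The nodes outside the fans have total degree $O(kD)=O(k+\kappa w(1))$.
\item An initial path is nonempty only if $F<L$, and then there is a single fan.
The values along this path decrease geometrically from at most $\pi_k$, so it
contributes $O(1+\ln x)$.
\item The centre of a star has degree $F$ and value $O(F\pi_k/L)$. The other
$O(F)$ nodes of a fan, including the ends of leftover links, have degree one and
value $O(\pi_k/L)$. As $F\lceil B/F\rceil\le2B$, all these nodes contribute
$O(B\min(1,x/L))$. This is $O(\kappa w(x))$ because $w$ is an envelope.
\end{itemize}
Thus $w_G(x)\le C_1(k+\ln x+\kappa w(x))$ for some $C_1=C_1(c)\ge1$. With
$\kappa=1/(2C_1)$ and $C\ge2C_1$ the family lies in $\cG(w)$, and
Lemma~\ref{lem:graph} completes the proof.
\end{proof}

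For any given graph $G$ the theorem applies to $w(L)=C(w_G(L)+1+\ln L)$. So no
algorithm improves on MC Crawl by more than a constant factor, in the sense of the
theorem, on the class of graphs with profile at most this $w$.

\medskip\noindent{\bf Remark.}
Lemma~\ref{lem:graph} remains true if an algorithm may also ask for in-degrees and
in-neighbours of discovered nodes, and for uniformly random nodes. Add unreachable
nodes with one link each: first $g$ for every non-planted candidate, which
equalizes the in-degrees, and then $Z$ padding nodes for every candidate. Shuffle
the in-lists. Neither $\pi$ nor the profile changes. Cut the algorithm off after
$Z^{1/3}$ queries. With probability $1-O(Z^{-2/3})$, all random nodes and all
in-neighbours of candidates that it receives are padding nodes, which the player
can simulate without cards. As $Z\to\infty$, the expected cost and the failure
probability of the simulation exceed those of the algorithm by $o(1)$, and
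Lemma~\ref{lem:game} leaves room for this.

\section{Application to Graphs with Bounded Out-Degree}

Suppose that all out-degrees are at most an integer $\Delta\ge2$, and put
$\gamma=\ln\Delta/\ln(\Delta/c)$. In Section~\ref{sec:kraft} we also allow
$\Delta=\infty$, with $\gamma=1$. We always have $\gamma>1/5$, and for
$d\le\Delta$ and $x\ge0$,
\begin{equation}\label{eq:gamma}
d\,(c/d)^\gamma\le1,\qquad \min(d,x)\le d^{1-\gamma}x^\gamma\le10x^\gamma .
\end{equation}

\subsection{Estimation by Kraft's inequality}\label{sec:kraft}

Observation 1 is expressed through the following quantity, which involves only
the $k$ top nodes:
$$
M=\sum_{i=1}^k\min(d_i,\pi_i/\pi_k)\le d_1+\dots+d_k .
$$

\begin{theorem}\label{th:kraft}
The envelope $350ML^\gamma/\alpha$ controls the crawl.
\end{theorem}

\begin{proof}
Put $\tau_0=\pi_k/L$ and $X=L/\alpha$, so that $z_v/\tau_0=X\pi_v/\pi_k$. Suppose
that $\tau\ge\tau_0$. It suffices to show $N<350MX^\gamma$. Let $H$ be the set of
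the top $k$ nodes. By \eqref{eq:gamma}, the nodes of $H$ contribute at most
$10MX^\gamma$ to either sum in \eqref{eq:end}.

We unfold the rest of the graph into a weighted forest, each vertex of which sits
at a node of the graph. Every link from $i\in H$ to $v\notin H$ gives a root at
$v$ with weight $cz_i/(d_i\tau_0)$. If $s\notin H$, there is one more root at $s$
with weight $1/\tau_0$. A vertex of weight $x$ at $v\notin H$ has one child of
weight $cx/d_v$ at the end of each link of $v$. Vertices at nodes of $H$ have no
children. Splitting a walk at its last visit to $H$ shows that the weights of the
vertices at $v\notin H$ sum to $z_v/\tau_0$, which is at most $X$. In particular
every root has weight at most $X$, and by \eqref{eq:gamma}
$$
\sum_{\text{roots}}x^\gamma
\le X^\gamma+\sum_{i\in H}d_i\min\Big(X,\frac{cX\pi_i}{d_i\pi_k}\Big)^\gamma
\le2MX^\gamma=:R .
$$
Again by \eqref{eq:gamma}, replacing a vertex by its children does not increase
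$\sum x^\gamma$. Hence $\sum x^\gamma\le R$ over every antichain of the forest.
This is Kraft's inequality.

Suppose that the second inequality in \eqref{eq:end} holds. The residual at an
unread node is a sum of probabilities of distinct paths from $s$ whose earlier
nodes have all been read. So for unread $v\notin H$, $r_v/\tau_0$ is at most the
total weight of the vertices at $v$ whose proper ancestors all sit at read nodes.
These vertices, over all such $v$, form an antichain. By \eqref{eq:gamma} and the
subadditivity of $x^\gamma$, we obtain $N/2<10R+10MX^\gamma=30MX^\gamma$.

Suppose that the first inequality holds. Since $\min(d,x)\le10d\min(1,cx/d)$, the
nodes outside $H$ contribute at most $10\sum\min(1,x)$, where the sum is over all
vertices of the forest. The topmost vertices of weight below one form an
antichain, so their total weight is at most $R$. Together with their descendants
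they have weight at most $R/\alpha$. For $j\ge0$, a chain contains at most
$1+\ln2/\ln(1/c)\le2/\alpha$ vertices with weight in $[2^j,2^{j+1})$. These
vertices therefore split into at most $2/\alpha$ antichains, each of size at most
$2^{-j\gamma}R$. As $\gamma>1/5$, at most $16R/\alpha$ vertices have weight one or
more. Altogether
$$
N/\alpha<170R/\alpha+10MX^\gamma\le350MX^\gamma/\alpha .
$$
\end{proof}

Taking $\gamma=1$ and applying Theorem~\ref{th:upper}, we find that on
\emph{every} graph
$$
O\left(\frac M{\alpha^2\eps^2}\Big(h+\ln\frac M{\alpha\ell}\Big)\right)
$$
queries suffice. This gives a precise form to the remark in \cite{ALNSS} on the
number of neighbours of the seed: the cost is bounded through the out-degrees of
the nodes that are to be reported.

\subsection{Results}

Let $\cG_\Delta$ be the class of graphs with out-degrees at most
$\Delta<\infty$. Put $K=k\Delta/(\alpha\ell)$ and
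$$
\Lambda(\eps)=\min\left\{\frac{h+\ln^+(K\eps^{2-2\gamma})}{\eps^2},\
\Big(\frac{hK}{\eps^2}\Big)^{\frac1{2-\gamma}},\
\Big(\frac K\eps\Big)^{\frac1{1-\gamma}}\right\},\qquad
\Phi(\eps)=\frac{k\Delta}{\alpha^2}\Lambda(\eps)^\gamma .
$$

\begin{theorem}\label{th:degree}
There is an absolute constant $C$ such that $Q(\cG_\Delta)\le C\,\Phi(\eps/C)$.
If $k\ge C\ell$ and $\eps\le1/(2C)$, then $Q(\cG_\Delta)\ge\Phi(C\eps)/C$. If in
addition $\eta\ge e^{-k/2}$, then $Q(\cG_\Delta)=\Theta(\Phi(\eps))$ with absolute
constants, and the third term of $\Lambda$ may be omitted.
\end{theorem}

\begin{proof}
Let $w(L)=k\Delta L^\gamma/\alpha$, so that $y(L)=KL^{\gamma-1}$. We first show
that
\begin{equation}\label{eq:Lambda}
\Lambda(\eps)/2\le L_w(\eps)\le\Lambda(\eps).
\end{equation}
Put $x=K\eps^{2-2\gamma}$. Each term of $\Lambda$ satisfies \eqref{eq:suff}: the
first because $y(L)\le x$ for $L\ge\eps^{-2}$, the second because $f(y)\le hy$,
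and the third because it gives $y(L)=\eps$. Conversely, let $L$ satisfy
\eqref{eq:suff}, and write $y=y(L)$. If $y\le\eps$, then $L$ is at least the third
term. If $f(y)\le\eps^2L$ and $y\le1$, it is at least the second. If
$f(y)\le\eps^2L$ and $y>1$, then $\lambda=\eps^2L\ge h+\ln y\ge1$ and
$x=y\lambda^{1-\gamma}$. Hence $h+\ln^+x\le\lambda+\ln\lambda\le2\lambda$, and $L$
is at least half of the first term. This proves \eqref{eq:Lambda}. So
$N_w(\eps)/\alpha$ and $\Phi(\eps)$ agree within a factor of two.

Since $M\le k\Delta$, the upper bound follows from Theorems~\ref{th:kraft}
and~\ref{th:upper} and from \eqref{eq:scale}.

For the lower bound apply Lemma~\ref{lem:param} with $\kappa=10^{-7}$, and take
$D=\Delta$. Let $j=\lfloor\log_\Delta L^\gamma\rfloor$. The splitter has $j$
levels of out-degree $\Delta$ followed by one level of out-degree
$\lfloor L^\gamma/\Delta^j\rfloor$, so that $L^\gamma/2\le F\le L^\gamma$. Since
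$c^j=(\Delta^j)^{1-1/\gamma}\ge L^{\gamma-1}$, each leaf is reached with
probability $c^{j+1}/F\ge c/L$, as required. The left side of \eqref{eq:room} is
at most $96032\,\kappa k\Delta/\alpha+192000\,\ell+1$, so \eqref{eq:room} holds
for large $C$. All out-degrees are at most $\Delta$, and Lemma~\ref{lem:graph}
gives $Q(\cG_\Delta)\ge2\cdot10^{-16}N_w(C\eps)/\alpha$.

If $\eta\ge e^{-k/2}$, then $k\ge h\ell$. Hence \eqref{eq:slack} applies, and the
first alternative in \eqref{eq:suff} implies the second. This gives the last
assertion.
\end{proof}

Let us read off what the relaxation saves. Fix $c$ and $\Delta$, and keep the
assumptions $k\ge C\ell$ and $\eps\le1/(2C)$.

For fixed $\eps$ and $\eta$ the complexity is $\Theta(k\ln^\gamma(k/\ell))$. Any
fixed fraction of the basket is found with $O(k)$ queries, and the complete basket
cannot be found at that cost.

For fixed $\eta$ and $\eps=k^{-a}$, where $0<a<1/(2-2\gamma)$ is fixed, the
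complete basket costs $\Theta(k\eps^{-2\gamma}\ln^\gamma k)$. With $l$
proportional to $k$ the cost is $\Theta(k\eps^{-2\gamma/(2-\gamma)})$. So the
``80/20 rule'' of \cite{ALNSS} holds for optimal algorithms too, and the saving is
polynomial.

Finally, let $\eta$ decrease. While the second term of $\Lambda$ is the smallest,
$h$ grows as the power $(2-\gamma)/\gamma>1$ of the number of queries. The failure
probability thus decays faster than the geometric rate obtained in \cite{ALNSS}.
The third term does not depend on $\eta$, and at that budget the first case of
Lemma~\ref{lem:occ} applies. Letting $\eta\to0$ in the lower bound, we see that
the complexity for algorithms that never fail is
$$
\Theta\Big(k\,\big(k/(\ell\eps)\big)^{\ln\Delta/\ln(1/c)}\Big).
$$

\medskip\noindent{\bf Illustrating example (cont.):}
For $c=0.2$ and $\Delta=5$ we have $\gamma=1/2$. The table gives the exact order
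of the number of queries for small $\eps\ge k^{-1/2}$.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & $l=0$ & $l$ a small fixed fraction of $k$\\
\hline
fixed $\eta$ & $k\,\eps^{-1}\sqrt{\ln k}$ & $k\,\eps^{-2/3}$\\
no failure allowed & $k^2\eps^{-1}$ & $k\,\eps^{-1}$\\
\hline
\end{tabular}
\end{center}

\end{document}
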